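# Signal recovery by sparse Bayesian learning with horseshoe prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Bayesian learning fits the local scales of a hierarchical Gaussian prior by the EM algorithm. It often outperforms $l_1$ norm regularization in practice, but its objective is nonconvex. We prove that in noiseless Gaussian compressed sensing at a small sampling ratio $M/N$, the iteration converges geometrically from an uninformative start to the true $k$-sparse signal once $M\ge(2\kappa+\epsilon k)\ln(N/M)$. Here $\kappa$ is the value of an explicit eigenvalue problem. It satisfies $\kappa\le k$, with equality only if all nonzero entries have the same magnitude. To leading order, the method therefore never needs more observations than $l_1$ minimization, and it needs fewer by a constant factor for every amplitude law with nonconstant magnitude. The same boundary marks a sharp transition in the number of false positives along the iteration. The results cover the horseshoe prior and automatic relevance determination.

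## I. Introduction

Compressed sensing (CS) recovers a vector with $k$ nonzero entries among $N$ from $M<N$ linear observations. The standard decoder minimizes the $l_1$ norm. For Gaussian observations it has a sharp phase boundary, which for small $M/N$ lies at $M\simeq2k\ln(N/M)$, whatever the sizes of the nonzero entries [1, 2].

Hierarchical priors offer a way to exploit these sizes. Each entry is Gaussian with its own local scale, and the horseshoe (HS) prior gives this scale a half-Cauchy distribution [3]. Nagano and Hukushima [4] applied the replica method to the estimator that optimizes the signal and the local scales together, and found a wider recovery region than for the $l_1$ norm. They noted that this point estimate leaves much of the posterior unused. Their later study [5] showed that a locally stable signal need not be reached by an algorithm started without information.

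The usual Bayesian procedure integrates out the signal and fits the local scales by the EM algorithm. With a flat hyperprior, this is automatic relevance determination (ARD), or sparse Bayesian learning (SBL) [6–8]. Wipf and Rao [7] showed that the global optimum of noiseless SBL is maximally sparse and that all local optima are sparse. They also showed that widely separated amplitudes remove the spurious optima, and observed that equal amplitudes are the hardest case [9]. A variant of SBL whose first step is $l_1$ minimization inherits the guarantees of that step [10]. Recent work describes stationary points in the large-system limit [11] and treats SBL updates as majorization schemes [12]. These results do not say where the EM iteration goes. To our knowledge, it has not been shown to recover general sparse signals from $O(k\ln N)$ Gaussian observations.

More is known about other algorithms. Reweighted least squares has global guarantees for the $l_1$ norm and local ones for nonconvex penalties [13]. Two-step reweighting improves the $l_1$ boundary for certain amplitude laws [14]. Message passing improves it substantially when the amplitude law is known [15] or the penalty is annealed [16].

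In this paper, we analyze the unmodified EM iteration for a family of hyperpriors that contains the HS prior and ARD. We prove global convergence to the signal above an explicit boundary. The proof shows that the iteration performs its own annealing: the many small local scales act as a noise whose level decreases slowly, and the signal components are activated in order of size. Activation in stages is familiar from gradient descent on overparametrized linear models [17, 18]. The contraction used to control the small scales is in the spirit of the Lewis weight iteration [19].

Section II defines the algorithm and the effective sparsity $\kappa$. Section III states the theorems, Sec. IV evaluates the boundary, and Sec. V discusses what remains open. The proofs are in Appendices A–D.

## II. Problem settings and Formulation

### A. Sparse Bayesian learning with horseshoe prior

We observe $y=Xw^0$, where the $M\times N$ matrix $X$ has independent $\mathcal N(0,1/M)$ entries and columns $x_j$. The signal is supported in a set $S$ of size $k$. Put
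$$\alpha=M/N,\qquad L=\ln(1/\alpha).$$
The prior is
$$w_i\sim\mathcal N(0,\lambda_i^2),\qquad \pi(\lambda_i)\propto(1+\lambda_i^2/\tau^2)^{-\nu},$$
with fixed $\tau>0$ and $\nu\ge0$. The HS prior with global scale $\tau$ is the case $\nu=1$, and ARD is the case $\nu=0$.

Let $\gamma_i=\lambda_i^2$, $\Gamma=\mathrm{diag}(\gamma)$ and $\Omega=X\Gamma X^\top$. Given $\gamma$, the posterior of $w$ is Gaussian with mean and covariance
$$\mu=\Gamma X^\top\Omega^{-1}y,\qquad \Sigma=\Gamma-\Gamma X^\top\Omega^{-1}X\Gamma .$$
The EM step for maximizing $\mathcal N(y|0,\Omega)\prod_i\pi(\lambda_i)$ replaces $\gamma_i$ by the unique positive solution $\gamma_i^+$ of
$$\gamma_i^++(\gamma_i^+)^2u(\gamma_i^+)=\mu_i^2+\Sigma_{ii},\qquad u(\gamma)=\frac{2\nu}{\tau^2+\gamma}.\tag{1}$$
The function $u=-(\ln\pi)'/\lambda$ is the one that appears in Ref. [4]. We write $b=u(0)$. For $\nu=0$, Eq. (1) is the standard noiseless SBL iteration [7].

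We consider signals with $\|w^0\|^2\le Bk$ for a fixed $B$. All $\gamma_i$ start from a common value $\gamma_0$ with
$$\alpha^{3/4}\le\gamma_0\le\alpha^{1/4}.\tag{2}$$
The upper bound is not required when $\nu=0$, so the customary choice $\gamma_0=1$ is then allowed. An index $j\notin S$ is called a *$K$-false positive* of an iterate if $\gamma_j$ exceeds $K$ times the median of $\gamma$.

### B. Formulation

The following picture motivates our definitions and is justified in the appendices. For small $\alpha$, almost all precisions $1/\gamma_i$ stay near a common value $\bar a$. Together these coordinates act as a noise of precision $P=\alpha\bar a$. In one step, $\bar a$ grows by $P+b$, while the precision of an inactive signal component of amplitude $w$ grows by only $P+b-w^2P^2$. This precision therefore collapses when $P$ reaches the positive root $P_w$ of
$$w^2m(P_w)=P_w,\qquad m(P)=\int_0^P\frac{r^2\,dr}{r+b}.\tag{3}$$
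The root is unique because $m$ is strictly convex and superlinear, with $m(0)=m'(0)=0$.

For $P<P_w$, put $\gamma_w(P)=0$. For $P\ge P_w$, let $\gamma_w(P)$ be the positive root of
$$w^2=(\gamma+P^{-1})+(\gamma+P^{-1})^2u(\gamma).\tag{4}$$
The right-hand side is convex and unbounded in $\gamma$. At $\gamma=0$ it equals $1/m'(P)<w^2$, so this root is also unique. Define
$$q^*_w(P)=\frac{w}{\gamma_w(P)+P^{-1}},\qquad q_0^*=0 .$$
The *effective sparsity* of the signal is
$$\kappa(w^0)=\sup_{P>0}\|Q(P)\|,\qquad Q_{ij}(P)=\frac1P\int_0^P q^*_{w^0_i}(r)\,q^*_{w^0_j}(r)\,\frac{dr}{r+b}\quad(i,j\in S),\tag{5}$$
where $\|\cdot\|$ is the operator norm.

Write $\varphi_w(P)$ for the diagonal entry of $Q(P)$ belonging to amplitude $w$. For $P\le P_w$, it equals $w^2m(P)/P$ and increases to $1$. For $r>P_w$, Eq. (4) reads $q_w^{*2}=|q_w^*/w|+u(\gamma_w)$, which gives
$$q_w^*(r)^2<r+b,\qquad q_w^*(r)^2\le w^{-2}+2b.\tag{6}$$
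Hence $\varphi_w(P)\le1$, with equality only at $P=P_w$, and $\varphi_w(P)\to0$ as $P\to0$ or $P\to\infty$. Therefore
$$\kappa(w^0)\le\sup_P\sum_{i\in S}\varphi_{w_i^0}(P)\le k.\tag{7}$$
If the $k$ entries have a common nonzero magnitude $w$, then $Q(P_w)$ has rank one and $\kappa=k$. Otherwise $\kappa<k$.

## III. Analytical results

**Theorem 1 (recovery).** Fix $\nu\ge0$, $\tau,B>0$ and $\epsilon\in(0,1)$. There are constants $\alpha_0,k_0,K,C$ such that the following holds for $\alpha\le\alpha_0$ and $k\ge k_0$.

(a) Fix $S$ with $|S|=k$. With probability at least $1-1/k$, for every $w^0$ supported in $S$ with $\|w^0\|^2\le Bk$ and
$$M\ge\bigl(2\kappa(w^0)+\epsilon k\bigr)\ln(N/M),\tag{8}$$
the iteration (1)–(2) satisfies
$$\|\mu(t)-w^0\|^2\le Ck\gamma_0\alpha^{-2}(1+\alpha/2)^{-t}\qquad\text{for all }t\ge0.\tag{9}$$
Moreover, no iterate has more than $\epsilon M/L$ $K$-false positives.

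(b) If $M\ge Ck\ln(N/k)$, then with probability at least $1-1/k$ these conclusions hold simultaneously for all $k$-sparse signals with $\|w^0\|^2\le Bk$.

No lower bound on the nonzero entries is assumed. The algorithm is given neither $k$ nor the amplitude law.

**Theorem 2 (onset of false positives).** Fix $\nu,\tau,B,\epsilon$ as above and any $K>1$. Consider a sequence of problems with $k\to\infty$, $\alpha\to0$, and deterministic $k$-sparse signals with $\|w^0\|^2\le Bk$. Suppose that
$$\epsilon kL\le M\le\bigl(2\|Q(P_*)\|-\epsilon k\bigr)L,$$
where $P_*$ stays in a compact subset of $(0,\infty)$. Then for every sequence $f_0=o(k)$, with probability tending to one, some iterate has more than $f_0$ $K$-false positives.

The boundary arises as follows. The precision of a null coordinate falls behind $\bar a$ by a relative amount that is a Gaussian quadratic form with matrix $Q(P)/M$. The upper tail of this form is set by its largest eigenvalue, so a fraction of roughly $\exp(-M/(2\|Q(P)\|))$ of the null coordinates is activated. This is harmless when the fraction is much smaller than $\alpha$.

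## IV. Evaluation of the boundary

Let the entries of $w^0$ be independent. Each is zero with probability $1-\rho$ and is otherwise drawn from a fixed law with finite variance and no atom at zero. The Gaussian law gives the model of Ref. [4]. Put
$$\bar\kappa=\sup_P\mathbb E_w[\varphi_w(P)].$$

**Corollary.** For every $\epsilon>0$ there is $\alpha_0>0$ with the following property. If $\alpha\le\alpha_0$ and $\rho>0$ are fixed and
$$\alpha>(2\bar\kappa+\epsilon)\rho\ln(1/\alpha),$$
then $\mu(t)\to w^0$ with probability tending to one as $N\to\infty$. Moreover, $\bar\kappa<1$ unless $|w|$ is almost surely constant.

*Proof.* The function $\varphi_w$ is bounded and $P\varphi_w(P)$ is nondecreasing. The law of large numbers for $k^{-1}\sum_i\varphi_{w_i^0}(P)$ is therefore uniform on compact subsets of $(0,\infty)$. By dominated convergence, the supremum of $\varphi_w$ outside a large compact set has small mean. Thus Eq. (7) gives $\kappa\le(\bar\kappa+o(1))k$, and Theorem 1 applies.

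The continuous function $\mathbb E\varphi_w(P)$ vanishes at $0$ and $\infty$. It can equal one only if $P_w=P$ almost surely, which forces $|w|$ to be constant. ∎

For small $\alpha$, $l_1$ minimization fails when $\alpha<(2-\epsilon)\rho\ln(1/\alpha)$ [1, 2]. Hence, unless $|w|$ is constant, SBL recovers signals that are denser by a constant factor. This holds for ARD and for the HS prior at every fixed $\tau$.

The proof also shows that, up to an error $\epsilon k$, the supremum in Eq. (5) may be restricted to a compact interval. For these signals, Theorems 1 and 2 therefore locate a sharp transition in false positives at $M=2\kappa L$.

For ARD the formulas are elementary. We have $P_w=2/w^2$, and $q_w^*=1/w$ after activation. With $s=w^2P/2$,
$$\varphi_w(P)=\begin{cases}s,&s\le1,\\ (1+\tfrac12\ln s)/s,&s>1.\end{cases}$$
This function is summable over dyadic scales of $|w|$. If the nonzero entries are divided equally among $n$ such scales, then $\kappa=O(k/n)$, so the gain over the $l_1$ norm is unbounded.

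For standard Gaussian amplitudes, a rough quadrature gives $\bar\kappa\approx0.43$ for ARD and $\bar\kappa\approx0.5$ for the HS prior with $\tau=1$. The corresponding constant is $1$ for the $l_1$ norm, and about $0.62$ in the small-$\rho$ limit of the replica equations of Ref. [4]. These numerical values are illustrations and are not used in any proof.

## V. Summary and Discussion

We have proved that the EM algorithm for hierarchical Gaussian priors, including the HS prior, recovers sparse signals globally and at a geometric rate. Its sufficient number of observations is governed by $\kappa$ in place of $k$. The advantage that Ref. [4] predicted for the joint optimizer thus holds, at small sampling ratios, for the marginalized procedure that is run in practice. The result also gives a precise form to the observation that equal amplitudes are the hardest case [9].

The results have limits. The constant $\alpha_0$ is not explicit, and we do not determine the boundary at moderate $\alpha$. Theorem 2 shows that false positives proliferate below the boundary, but it does not show that the iteration ultimately converges to a wrong vector. Noisy observations and learning of the global scale also remain to be treated.

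## Appendix A: Properties of the design matrix

It suffices to argue along an arbitrary sequence with $\alpha\to0$, $k\to\infty$ and $M\ge\epsilon kL$. For Theorem 1(b) we may also assume $M/(k\ln(N/k))\to\infty$. Constants depend only on the fixed parameters, and all error terms are uniform in time and in the signal.

Choose $\eta\to0$ with $\eta\ge\max(L^{-1/4},k^{-1/4})$ such that
$$f=\eta^2M/L$$
is an integer. Then
$$f\ge\epsilon\sqrt k,\qquad k=o(fL),\qquad \ln N=o(fL),\qquad \ln(eN/f)=(1+o(1))L.\tag{A1}$$
For Theorem 1(b), let $\eta$ decay so slowly that $k\ln(eN/k)=o(fL)$. For Theorem 2, let it decay so slowly that $f\ge f_0$.

**Lemma 1.** Fix $C_0\ge2$. With probability at least $1-1/k$, the following hold.

1. $\alpha XX^\top=I+O(\sqrt\alpha)$, and $\alpha\|X_H\|^2=O(L^{-1/3}\ln L)$ whenever $|H|\le2NL^{-1/3}$.
2. $\alpha X_HX_H^\top\succeq c_0I$ whenever $|H|\ge N/2$, where $c_0=1/640$.
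3. $\|x_j\|^2=1+o(\eta)$ for all $j$, and $X_A^\top X_A=I+O(\eta)$ whenever $A=S\cup J$ with $|J|\le C_0f$.
4. For all $J\subset S^c$ with $f/C_0\le|J|\le C_0f$ and all $k\times k$ matrices $Q\succeq0$,
$$\mathrm{tr}(X_J^\top X_SQX_S^\top X_J)\le\frac{2|J|L}{M}\bigl(\|Q\|+o(1)\,\mathrm{tr}\,Q\bigr).$$

In the setting of Theorem 1(b), these statements hold for all $S$ at once.

*Proof.* The singular values of an $n\times n'$ standard Gaussian matrix with $n\ge n'$ lie within $\sqrt{n'}+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [20]. Union bounds and Eq. (A1) give items 1 and 3.

For item 2, fix a unit vector $v$. Except with probability $e^{-cN}$, at least $0.7N$ indices have $\sqrt M|x_j^\top v|\ge1/4$. Take a union bound over a $1/40$-net of size $e^{O(M)}$. Since $\|X\|^2\le2/\alpha$, moving $v$ to its net point changes at most $0.1N$ of these values by more than $1/8$. Thus, for every $v$, the set $H$ contains $0.1N$ indices with $\sqrt M|x_j^\top v|\ge1/8$.

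For item 4, condition on $X_S$. Then $X_S^\top X_J=(X_S^\top X_S)^{1/2}Z/\sqrt M$ with $Z$ standard Gaussian. The Euclidean norm of the $d$ largest singular values of $Z$ is a 1-Lipschitz function of $Z$, with mean at most $\sqrt d(\sqrt k+\sqrt{|J|})$. Apply Gaussian concentration, a union bound over $J$, and Eq. (A1). If $d\to\infty$ slowly, the $d$ largest eigenvalues of $X_S^\top X_JX_J^\top X_S$ sum to at most $\Lambda=(2+o(1))|J|L/M$. The remaining eigenvalues are at most $\Lambda/d$. The trace in item 4 is therefore at most $\Lambda(\|Q\|+\mathrm{tr}\,Q/d)$.

Each exceptional probability can be made $O(e^{-cf}+N^{-2})$. A further union bound over $S$ adds only $k\ln(eN/k)$ to the exponents, which is $o(fL)$ in case (b). ∎

From now on we work on this event, with $C_0$ large enough for all the index sets used below.

## Appendix B: Reduction to scalar recursions

Write $w=w^0$, $a_j=1/\gamma_j$ and $a_0=1/\gamma_0$. Define $p_j$ by $\Sigma_{jj}=1/(a_j+p_j)$. This is the leave-one-out precision used in Ref. [21]. Let $p^+$ and $p^-$ be its maximum and minimum over $j$, and put
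$$\bar a_t=a_0+\sum_{t'<t}(p^+(t')+b),\qquad \underline a_t=a_0+\sum_{t'<t}(p^-(t')+b),\qquad P_t=\alpha\bar a_t .$$
At each time, define $z$, $q$ and $V$ by
$$\mu_j=\frac{Pw_j+z_j}{a_j+P},\qquad q_j=\frac{w_ja_jP}{a_j+P},\qquad V=\|q\|^2 .$$
The vector $q$ is supported in $S$.

Dropping the index $j$, Eq. (1) becomes
$$a^+=\frac1E+h,\qquad E=\frac{(Pw+z)^2}{(a+P)^2}+\frac1{a+p},\qquad h=\frac{2\nu}{\tau^2+(1+2\nu)\gamma^+}.\tag{B1}$$
In particular,
$$0\le b-h\le b\min\{1,(1+2\nu)\gamma^+/\tau^2\},\qquad a^+\le(1+2\nu)/E,\qquad a^+\le a+p+b.\tag{B2}$$
Thus $a_j(t)\le\bar a_t$ for all $j$. Whenever $p=(1+o(1))P$, expanding $1/E$ gives
$$a^+=a+p+h-(1+o(1))\frac{(Pw+z)^2}{1+x},\qquad 0\le x\le\frac{2(Pw+z)^2}{a}.\tag{B3}$$

Fix $K>1$ and let $F_t=\{j\notin S:a_j(t)<\bar a_t/K\}$. A number $\xi=o(\eta)$ is chosen in the next proof. Call a time $t$ *regular* if:

- (R1) $|F_t|\le f$;
- (R2) $\bar a_t-\underline a_t\le\xi\bar a_t$;
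- (R3) at most $NL^{-1/3}$ indices $j\notin S$ have $a_j(t)<\underline a_t-L^{-1/3}\bar a_t$.

Time $0$ is regular.

**Lemma 2.** At a regular time:

1. $p_j=(1+o(\eta))P$ for all $j$, and $p^+-p^-\le(1-c_0/2)\xi P$.
2. $\|z_S\|^2=O(\eta^2V)$ and $\|z\|^2=O(V/\alpha)$.
3. $\|z_J-X_J^\top X_Sq\|=o(\eta)\sqrt V$ for $J\subset S^c$ with $|J|=O(f)$.
4. $\|\mu-w\|^2=O(V/P^2)$.

*Proof.* Assume provisionally only that $\xi\le\eta$. Let $A=S\cup F_t\cup J$ and $\Omega_0=\sum_{j\notin A}\gamma_jx_jx_j^\top$.

For $j\notin S\cup F_t$, the weight $\bar a\gamma_j$ lies in $[1,K]$. By (R2) and (R3), all but $NL^{-1/3}$ of these weights are at most $1+\Delta$, where $\Delta=\xi+O(\eta^2+L^{-1/3})$. Put $g_j=\min(\bar a\gamma_j,1+\Delta)$ for these indices, and $g_j=1$ on $S\cup F_t$. By Lemma 1(1),
$$P\Omega_0=\alpha\sum_{j=1}^Ng_jx_jx_j^\top+O(L^{-1/3}\ln L).$$
Let $g$ be a median of the $g_j$. Apply Lemma 1(2) to the indices on each side of $g$. The eigenvalues of the first term on the right then lie, up to $O(\sqrt\alpha)$, between
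$$1+c_0(g-1)\quad\text{and}\quad1+\Delta-c_0(1+\Delta-g).$$
This interval has length $(1-c_0)\Delta$ and does not depend on $J$.

Put $G=X_A^\top\Omega_0^{-1}X_A=P(I+R)$, so that $\|R\|=O(\eta)$. The posterior of $w_A$ has precision matrix $\mathrm{diag}(a_A)+G$. The Schur complement formula gives $p_j=G_{jj}-O(\eta^2)P$ for $j\in A$, and any index can be placed in $A$. By Lemma 1(3), all the ratios $p_j/P$ therefore lie in one interval of length $(1-c_0)\xi+\zeta$, within $\xi+\zeta$ of one. Here $\zeta=o(\eta)$ does not depend on $\xi$. Choosing $\xi=2\zeta/c_0$ proves item 1. It also gives $R=X_A^\top X_A-I+o(\eta)$.

Let $v=w_A-\mu_A$. Since $y=X_Aw_A$, we have $(\mathrm{diag}(a_A)+G)v=\mathrm{diag}(a_A)w_A$. Equivalently,
$$z_A=PRv,\qquad Pv_j=q_j-\frac{P}{a_j+P}z_j .$$
Hence $\|Pv-q\|\le\|z_A\|=O(\eta)\sqrt V$ and $z_A=Rq+O(\eta^2)\sqrt V$. This proves item 3 and the first part of item 2.

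The identity $y=X\mu$ gives $\Omega^{-1}y=\Omega_0^{-1}X_Av$, which has norm $O(\sqrt V)$. For $j\notin A$, we have $a_j\mu_j=x_j^\top\Omega^{-1}y$ and $P/a_j\le K\alpha$. The remaining bounds follow from $\|X\|^2\le2/\alpha$. ∎

By Eq. (2), $P_0\le\alpha^{1/4}$ and $b=O(\alpha^{1/4})\bar a_t$. At regular times we therefore have
$$P_{t+1}-P_t=(1+o(1))\alpha(P_t+b)=O(\alpha^{1/4})P_t.\tag{B4}$$
Thus sums over time can be compared with integrals against $\alpha^{-1}dr/(r+b)$.

## Appendix C: Motion of the nonzero components

Throughout this appendix, all times $t<T$ are assumed regular.

**Lemma 3.** For a coordinate of amplitude $w\ne0$, put $n_t=b+\min(P_t,w^{-2})$. Then
$$\sum_{t<T}q(t)^2\le C\Bigl(a_0+Lw^2P_0^2+\sum_{t<T}\bigl(n_t+z(t)^2\bigr)\Bigr).\tag{C1}$$
Consequently,
$$\sum_{t<T}V_t=O(k\bar a_T).\tag{C2}$$

*Proof.* We may take $w>0$. Define
$$s_t(a)=\frac{aP_t}{a+P_t},\qquad\psi_t(a)=w^2\int_0^as_t(a')^2\frac{da'}{a'},$$
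so that $q=ws_t(a)$. Splitting the integral at $a'=P_t$ shows that $\psi_t(a)\le CLq^2$ for $a\le\bar a_t$. Since $a^+\le C(a+P)$, the same splitting gives $\psi_t(a^+)-\psi_t(a)\le Cw^2s_t(a^+)^2$. Also $\psi_t(a)-\psi_t(a/2)\ge q^2/6$.

We claim that every step satisfies
$$q^2\le C(n+z^2)+16(a-a^+)+6\bigl(\psi_t(a)-\psi_t(a^+)\bigr).\tag{C3}$$

*Case 1: $w^2P^2\le2048n+4z^2$.* Both $q^2$ and $w^2s_t(a^+)^2$ are at most $w^2P^2$. Also $a^+-a\le2P+b\le2n+2w^2P^2$. Thus Eq. (C3) holds.

In the two remaining cases, Case 1 fails. Then $|z|\le wP/2$, $P>w^{-2}$ and $n=b+w^{-2}$.

*Case 2: $q^2\le512n$.* Here $s_t(a)\le P/2$, so $a\le P$ and $E\ge w^2/16$. By Eq. (B2), $a^+\le C/w^2$. Hence $a^+$ and $w^2s_t(a^+)^2$ are $O(n)$, and Eq. (C3) holds.

*Case 3: $q^2>512n$.* Write
$$E=\gamma+\gamma^2(\tilde q^2-\tilde s),\qquad\tilde q=\frac{a(Pw+z)}{a+P},\qquad\tilde s=\frac{ap}{a+p}.$$
We have $\tilde q^2\ge q^2/4$, $\tilde s\le2q/w\le q^2/11$ and $4b\le q^2/128$. If $\gamma^+\le2\gamma$, then Eq. (1) gives $\gamma^+\ge\gamma+\gamma^2q^2/8$, so $a-a^+\ge q^2/16$. If $\gamma^+>2\gamma$, then $\psi_t$ drops by at least $q^2/6$. In both situations $a$ decreases, and Eq. (C3) holds.

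By Eq. (B4), $(\psi_{t+1}-\psi_t)(a(t+1))=O(\alpha^{1/4}L)\,q(t+1)^2$. Summing Eq. (C3) and absorbing these terms gives Eq. (C1).

Now sum Eq. (C1) over $S$. We have $\sum_tn_t\le2\bar a_T$, $LP_0^2=o(a_0)$ and $\|z_S\|^2=O(\eta^2V)$, which gives Eq. (C2). ∎

Let
$$\hat Q_T=\frac1{\bar a_T}\sum_{t<T}q(t)q(t)^\top .$$
Let $Q_0(P)\preceq Q(P)$ be the matrix in Eq. (5) with the integral started at $P_0$.

**Lemma 4.** The difference $\hat Q_T-Q_0(P_T)$ is $o(k)$ in trace norm. In particular, $\|\hat Q_T\|\le\kappa+o(k)$.

*Proof.* Extend $q_i$ to a function of $r$ that equals $q_i(t)$ on $[P_t,P_{t+1})$. Put
$$\mathcal E_i=\frac1{P_T}\int_{P_0}^{P_T}\bigl(q_i(r)-q^*_{w_i}(r)\bigr)^2\frac{dr}{r+b},\qquad Z_i=\frac1{\bar a_T}\sum_{t<T}z_i(t)^2 .$$
By Eqs. (B4) and (C2) and the Cauchy–Schwarz inequality, it suffices to prove $\sum_{i\in S}\mathcal E_i=o(k)$. We know that $\sum_{i\in S}Z_i=O(\eta^2k)$. Fix a large $K_1$, and then a much larger $K_2$.

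*Large amplitudes.* At most $Bk/K_1^2$ coordinates have $|w_i|>K_1$. By Eq. (C1) and $\varphi_w\le1$, they contribute $O(k/K_1^2)+o(k)$.

*Coordinates activated long ago.* Suppose $|w|\le K_1$ and $w^2P_T>K_2$. Equations (6) and (C1) bound $\mathcal E_i$ by a constant times
$$Z_i+o(1)+\frac{P_w}{P_T}+\frac{b}{P_T}\ln\Bigl(1+\frac{P_T}b\Bigr)+\frac{1+\ln(w^2P_T)}{w^2P_T}.$$
The term containing $b$ is absent if $b=0$. Here $w^2P_w$ is bounded in terms of $K_1$, and $P_T\ge K_2/K_1^2$. The last three terms therefore vanish as $K_2\to\infty$.

*The remaining coordinates.* For these, $\mathcal E_i\le w^2P_T\le K_2$, and all but $o(k)$ of them have $Z_i\le\eta$. It is enough to show $\mathcal E_i\to0$ along every sequence with $Z_i\to0$ and $w^2P_T$ bounded away from zero.

Rescale so that $w=1$. This multiplies $a,p,P,b,q^2,z^2$ and $\tau^{-2}$ by $w^2$, and leaves $\mathcal E_i$ unchanged. Pass to a subsequence on which $\tau^{-2}$ converges. We then have $P_0\to0$, $P_T\le K_2$ and $\alpha\sum_tz(t)^2\to0$. Note that $P_w\ge2$.

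First consider times before activation. While $P_t\le1/2$, Eq. (B3) with $h\ge0$ gives
$$\alpha a(t)\ge\frac13\int_{P_0}^{P_t}\frac{r\,dr}{r+b}-o(1).$$
For fixed $\delta>0$, the quantity $\alpha a$ is thus bounded below while $\delta\le P_t\le1/2$. As long as $\alpha a$ stays bounded below, we have $x=o(1)$, $h=b-o(1)$ and $q=(1+o(1))P$.

Sum Eq. (B3) from the time at which $P_t$ reaches $\delta$, when $0\le\alpha a\le\delta+o(1)$. This gives
$$\alpha a(t)=P_t-m(P_t)+O(\delta)+o(1).$$
Since $P-m(P)>0$ on $(0,P_w)$, we can let $\delta\to0$ and continue this estimate on every compact subinterval of $(0,P_w)$. On such intervals $q-q_w^*\to0$. The upward steps of $a$ are bounded, so it also follows that $a=o(1/\alpha)$ when $P_t$ reaches $P_w$.

Now consider the $O(1/\alpha)$ steps with $P_w\le P_t\le K_2$. Let $\Phi_P(a)$ be the update (B1) with $z=0$ and $p=P$. It is increasing in $a$. By Eq. (4), it moves $a$ toward its unique fixed point $a^*=1/\gamma_w(P)$. The function $\Phi_P(a)-a$ extends continuously to $[0,\infty]$. It is positive at $0$, and at $\infty$ it equals $P+b-P^2<0$. Therefore
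$$|\Phi_P(a)-a^*|\le|a-a^*|-c(\delta)\,\mathbf 1\{|a-a^*|\ge\delta\}$$
for some $c(\delta)>0$.

In all but $o(1/\alpha)$ steps, $z=o(1)$, and then $a^+=\Phi_P(a)+o(1)$ uniformly in $a$. In the other steps, $|a-a^*|$ increases by $O(1)$. The fixed point moves by $o(1)$ per step. Summing, we find that $|a-a^*|\ge\delta$ in only $o(1/\alpha)$ steps. Since $q$ is bounded and $\delta$ is arbitrary, $\mathcal E_i\to0$.

Letting $K_2\to\infty$ and then $K_1\to\infty$ completes the proof. ∎

## Appendix D: Proofs of the theorems

### 1. Conditions (R2) and (R3) persist

Suppose all times $t<T$ are regular. By Lemma 2(1),
$$\bar a_T-\underline a_T\le(1-c_0/2)\xi\sum_{t<T}P_t\le\xi\bar a_T,$$
so (R2) holds at time $T$.

For $j\notin S$ and $T'\le T$, Eq. (B3) gives
$$a_j(T')\ge\underline a_{T'}-(1+o(1))\sum_{t<T'}z_j(t)^2-\sum_{t<T'}(b-h_j(t)).\tag{D1}$$
Take $T'=T$ and sum over $j\notin S$. By Lemma 2(2) and Eq. (C2), the terms $z_j^2$ total $O(k\bar a_T/\alpha)=O(N\bar a_T/L)$.

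By Eq. (B2), $b-h_j(t)=O(\alpha^{1/4})b$ unless $j\in F_{t+1}$. For $j\in F_{t+1}$, and for the last step, we use $b-h_j\le b$. Since $bT\le\bar a_T$ and $f\le\alpha N$, these terms total $O(\alpha^{1/4})N\bar a_T$. Markov's inequality now gives (R3) at time $T$.

### 2. Proof of Theorem 1

Define $\theta$ by $2/(2+\epsilon)=1-6\theta$, and take $K=1/\theta$. Equations (7) and (8) give $2\kappa L/M\le1-6\theta$. In case (b), Eq. (8) holds automatically.

Suppose all times $t<T$ are regular. Combine Lemmas 1(4), 2(3) and 4 with Eq. (C2), noting that $\eta^2k=O(f)$. For $T'\le T$ and $J\subset S^c$ with $|J|$ of order $f$, this gives
$$\sum_{t<T'}\|z_J(t)\|^2\le(1-5\theta)|J|\bar a_{T'}.\tag{D2}$$
At any single regular time, Lemmas 1(4) and 2(3) also give
$$\|z_J\|^2\le3|J|LV/M.\tag{D3}$$

Assume for contradiction that $|F_T|>f$. By Eq. (B4), there is a constant $P^\sharp$ such that $bT\le\theta\bar a_T$ whenever $P_T\ge P^\sharp$. If $b=0$, take $P^\sharp=0$.

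*Suppose $P_T\ge P^\sharp$.* By Eq. (D1), every $j\in F_T$ has $\sum_{t<T}z_j^2\ge(1-3\theta)\bar a_T$. Any $f$ of these indices contradict Eq. (D2).

*Suppose $P_T<P^\sharp$.* For $j\in F_T$, let $t_j$ be the first time at which $j\in F_t$. Before this time, the terms $b-h_j$ sum to $o(\bar a_{t_j})$. Hence
$$\sum_{t<t_j}z_j(t)^2\ge(1-2\theta)\bar a_{t_j}.\tag{D4}$$
Fix a small constant $P^\flat>0$. Cover $[0,P^\sharp]$ by $[0,P^\flat]$ and a bounded number of intervals whose endpoints have ratio $1+\theta$. One of these intervals contains $P_{t_j}$ for all $j$ in some set $J$ with $cf\le|J|\le f$.

If this is not the first interval, take $T'=\max_{j\in J}t_j$. Then Eq. (D4) gives $\sum_{t<T'}\|z_J\|^2\ge(1-3\theta)|J|\bar a_{T'}$, contrary to Eq. (D2).

If it is the first interval, use Eqs. (D3) and (D4) with $V_t\le BkP_t^2$:
$$(1-2\theta)|J|\le\sum_{t<T:\,P_t\le P^\flat}\frac{\|z_J(t)\|^2}{\bar a_t}\le\frac{3B|J|}{\epsilon}\,\alpha\!\!\sum_{t<T:\,P_t\le P^\flat}\!\!P_t\le\frac{6BP^\flat}{\epsilon}|J| .$$
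This is false for $P^\flat=\epsilon/(12B)$.

Thus (R1) holds at time $T$, and by induction every time is regular. Since the median of $\gamma$ is at least $1/\bar a_t$, all $K$-false positives lie in $F_t$. Their number is at most $f=o(M/L)$.

Finally, Lemma 2(4) and Eq. (C2) give
$$\|\mu(t)-w^0\|^2\le\frac{Ck\bar a_{t+1}}{P_t^2}\le\frac{C'k}{\alpha^2\bar a_t}.$$
Since $\bar a_{t+1}\ge(1+\alpha/2)\bar a_t$, Eq. (9) follows. ∎

### 3. Proof of Theorem 2

Define $F_t$ with $2K$ in place of $K$. Let $T$ be the first time with $P_T\ge P_*$, and suppose that $|F_t|\le f$ for all $t<T$. By Sec. D 1, these times are regular. Thus $T$ is finite, and Lemma 4 shows that $\hat Q_T-Q(P_*)$ is $o(k)$ in trace norm.

Let $e$ be a unit leading eigenvector of the deterministic matrix $Q(P_*)$. Given $X_S$, the variables $x_j^\top X_Se$ for $j\notin S$ are independent centered Gaussians with variance $(1+o(1))/M$. For a large fixed integer $C_1$, let $J$ index the $C_1f$ largest of them in magnitude. By Eq. (A1), with probability tending to one, each of these has square at least $(2-o(1))L/M$.

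We have $Q(P_*)\succeq\|Q(P_*)\|ee^\top$ and $2L\|Q(P_*)\|/M\ge1+\epsilon/2$. Lemmas 1(4) and 2(3) therefore give
$$\sum_{t<T}\|z_J(t)\|^2\ge(1+\epsilon/3)|J|\bar a_T.\tag{D5}$$

Let $H_t$ be the union of $F_t$ and the $f$ indices in $S^c$ with the largest $|z_j(t)|$. Equation (D3) does not rely on Eq. (8), so together with Eq. (C2) it gives
$$\sum_{t<T}\|z_{H_t}(t)\|^2\le C_2f\bar a_T,$$
with $C_2$ independent of $C_1$.

For $j\notin S\cup H_t$, Eq. (D3) gives $z_j^2=O(P_t^2)=o(a_j)$. Equation (B3) then yields $a_j^+\le a_j+p_j+b-(1-o(1))z_j^2$. For $j\in H_t$, we use $a_j^+\le a_j+p_j+b$. Summing over $j\in J$ and $t<T$, and using Eq. (D5), we obtain
$$0\le\sum_{j\in J}a_j(T)\le f\bar a_T\bigl(C_2-\epsilon C_1/3+o(1)\bigr).$$
This is impossible for large $C_1$.

Hence there is a first time $t$ with $|F_t|>f\ge f_0$. Conditions (R2) and (R3) still hold at that time, so the median of $\gamma$ is $(1+o(1))/\bar a_t$. Every member of $F_t$ is then a $K$-false positive. ∎
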